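# Fixing the Seed Before the Problem: Sharp Uniform Rates for the SAG and SAGA Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Heath and Mitra recently analyzed SAG, SAGA and IAG by conditioning on an event that involves only the sampled indices. Their $\tilde O(N\kappa)$ bound, for $N$ components and condition number $\kappa$, therefore holds for all problems at once, including problems chosen after the random seed is known. We ask for the best guarantee of this kind. For smooth, strongly convex components and $\log^{10}N\le\kappa\le N^{1/3}$, the answer over all constant step-sizes is $\tilde\Theta(N\kappa)$ for SAG, but $\tilde\Theta(N\kappa^{2/3})$ for SAGA. The upper bound replaces bounded staleness by an expansion property of the sampling order. It also applies without randomness: whenever $N\ge C\kappa$, one periodic order makes SAGA converge in $O(N\kappa^{2/3}\log(N/\epsilon))$ steps on every problem. The best previous bounds for deterministic sampling were linear in $\kappa$.

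## 1 Introduction

This paper concerns the problem
$$\min_x\ f(x):=\frac1N\sum_{i=1}^N f_i(x),$$
in a Euclidean space of any dimension. Every $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. On a fixed problem, SAG [1, 2] and SAGA [3] with I.I.D. uniform indices need $\tilde O(N+\kappa)$ steps. These are bounds on the expected error, and Markov's inequality turns them into high-probability bounds. The exceptional set of index sequences, however, depends on the problem.

**Uniform Guarantees.** Zhu, Heath and Mitra [4] take another route. They show that, with high probability, no stored gradient is ever more than $\tilde O(N)$ steps old. A deterministic argument then gives complexity $\tilde O(N\kappa)$ for both methods. Their event does not mention the functions, so a single draw of the indices works for *every* problem. We call such a guarantee **uniform**. It is what one needs when a seed is published or reused, so that the data may depend on it.

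Could a better event give a better uniform rate? Would that rate still be the same for SAG and SAGA? Our **contributions** answer both questions.

- **A Faster Uniform Rate for SAGA.** If $N$ exceeds $\kappa$ by a polylogarithmic factor, SAGA has uniform complexity $\tilde O(N\kappa^{2/3})$ (Theorem 3.6).
- **A Deterministic Order that Beats Gradient Descent.** For $N\ge C\kappa$, cycling through $O(\kappa^{1/3})$ fixed permutations gives the rate $\exp(-ck/(N\kappa^{2/3}))$ (Theorem 4.1). The step-size is $1/(4L)$, and the update rule is unchanged.
- **Matching Lower Bounds.** Under I.I.D. sampling, no event and no constant step-size can improve on $N\kappa^{2/3}$ for SAGA, or on $N\kappa$ for SAG, beyond logarithms (Theorem 5.1). The rate of [4] is thus the best uniform rate that the two methods share.

**More Related Work.** For deterministic orders, complexity $\tilde O(N\kappa)$ is known for IAG [5, 4] and for cyclic versions of Finito [6, 7]. Cyclic SAGA was analyzed in [8] with complexity $\tilde O(N\kappa^2)$, which the argument of [4] improves to $\tilde O(N\kappa)$. These rates are no better in order than gradient descent (GD). The authors of [9] report that SAG and Finito failed at their usual step-sizes under every non-random scheme they tried. A different contrast between SAG and SAGA, for cocoercive operators, appears in [10]. In high dimension, deterministic methods need $\tilde\Omega(N\sqrt\kappa)$ gradients [11], which Nesterov's method attains. Our results locate SAGA strictly between that optimum and GD.

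## 2 Technical Background

A *problem* consists of $f_1,\dots,f_N$ and a starting point $x_0$. Let $x^*$ minimize $f$, let $x_i^*$ minimize $f_i$, and, as in [4], put
$$B:=\max\{\|x^*-x_0\|,\ \max_i\|x_i^*-x_0\|\}.$$
An *order* is a sequence $i_0,i_1,\dots$ in $[N]$, where $N\ge2$.

Both methods store the gradients $\nabla f_i(\phi_{i,k})$. Step $k$ sets $\phi_{i_k,k+1}=x_k$ and leaves the other table points unchanged. Following [4], the stored gradients start at zero, which means $\phi_{i,0}=x_i^*$. Write
$$\bar y_k:=\frac1N\sum_i\nabla f_i(\phi_{i,k}),\qquad v_k:=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\phi_{i_k,k}),\qquad \Delta_k:=x_k-\phi_{i_k,k}.$$

- **SAG:** $x_{k+1}=x_k-\alpha(\bar y_k+v_k/N)$. Under a deterministic order, this is IAG.
- **SAGA:** $x_{k+1}=x_k-\alpha(\bar y_k+v_k)$.

Let $D_i(a,b):=f_i(a)-f_i(b)-\langle\nabla f_i(b),a-b\rangle$. Smoothness and strong convexity give
$$D_i(a,b)\ \ge\ \max\Big\{\frac\mu2\|a-b\|^2,\ \frac1{2L}\|\nabla f_i(a)-\nabla f_i(b)\|^2\Big\}.\tag{1}$$
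We abbreviate $d_k:=D_{i_k}(x_k,\phi_{i_k,k})$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants.

**Paper Outline.** Section 3 proves the uniform rate for SAGA, and Section 4 removes the randomness. Section 5 states the lower bounds, whose constructions are in the appendices.

## 3 Analysis and Results

We first define a new good event. We then build a Lyapunov function that decreases up to an error term, and show that on this event it contracts over each window of
$$M:=\lceil2\kappa^{1/3}\rceil$$
rounds of sampling.

### 3.1 Step 1: Replacing Bounded Staleness by Mixing

Informally, components that are sampled close together in one round should be scattered in the other rounds.

**Definition 3.1 (Mixing).** Let $\ell\ge1$. An interval of steps is an *$\ell$-mixing window* if it can be cut into $M$ consecutive *rounds*, each cut into $n$ consecutive *blocks*, with the following properties.

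1. We have $n\ge N/(\ell M)$, and each block has at most $\ell N/n$ steps.
2. Each component is sampled between $1$ and $\ell$ times in each round.
3. One can *mark* a sample of each component $i$ in each round $m$, lying in block $j_m(i)$, so that the following holds. For all $a\in\mathbb R$ and all zero-sum vectors $u_1,\dots,u_M\in\mathbb R^n$, with $U_m:=\frac Nn\sum_j|u_m(j)|^2$,
$$\sum_i\Big|\sum_m u_m(j_m(i))\Big|^2\le4\sum_mU_m,\tag{2}$$
$$\sum_i\big|a+u_{m+1}(j_{m+1}(i))-u_m(j_m(i))\big|^2\ge\tfrac14(U_m+U_{m+1})\quad(m<M).\tag{3}$$

An order is *$\ell$-mixing up to $K$* if steps $0,\dots,K$ are covered by consecutive such windows, starting at step $0$.

By summing over coordinates, (2) and (3) extend to vector-valued $a$ and $u_m$.

**Lemma 3.2 (I.I.D. Orders Mix).** *If $\ell\ge C\log(NK/\delta)$ and $N\ge\ell M$, an I.I.D. uniform order is $\ell$-mixing up to $K$ with probability at least $1-\delta$.*

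*Proof.* Generate the order by merging $N$ independent rate-one Poisson processes, one per component. Let the rounds be time intervals of length $\ell/2$, each cut into $n=\lceil N/(\ell M)\rceil$ equal parts. By Poisson tail bounds, any given count violates property 1 or 2 with probability at most $2e^{-\ell/6}$.

Mark a uniformly random sample of each component in each round. If there is none, draw $j_m(i)$ uniformly. The labels $j_m(i)$ are then independent and uniform on $[n]$. With $\mathbf b_j$ the standard basis, the vectors
$$A_i:=\Big(1,\ \big(\sqrt n\,(\mathbf b_{j_m(i)}-\mathbf 1/n)\big)_{m\le M}\Big)$$
are independent. They satisfy $\mathbb E A_iA_i^\top=I$ on $\mathbb R\oplus(\mathbf 1^\perp)^M$. Both $\|A_i\|^2$ and the dimension of this space equal $R:=1+M(n-1)\le2N/\ell$.

For such vectors, the matrix Chernoff inequality [12, Theorem 1.1] places the spectrum of $\sum_iA_iA_i^\top$ in $[N/2,2N]$, except with probability $2Re^{-N/(8R)}\le2Re^{-\ell/16}$. Testing against $(a,u_1/\sqrt n,\dots,u_M/\sqrt n)$ gives (2) and (3). A union bound over the first $K+1$ windows finishes the proof. ∎

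### 3.2 Step 2: Designing the Lyapunov Function

The rest of this section is deterministic and concerns SAGA. Translate so that $x^*=0$, and subtract from each $f_i$ its tangent plane at $0$, keeping the table points. This changes none of $\bar y_k$, $v_k$, $D_i$. We may therefore assume $f_i(0)=0$ and $\nabla f_i(0)=0$.

We use the auxiliary sequence $z_k:=x_k+\alpha N\bar y_k$ from [3], which satisfies
$$z_{k+1}=z_k-\alpha\bar y_k.\tag{4}$$
Put $\bar\phi_k:=\frac1N\sum_i\phi_{i,k}$, $\ e_k:=x_k-\bar\phi_k$ and $w_k:=z_k-\bar\phi_k$, so that $\alpha N\bar y_k=w_k-e_k$. Define
$$H_k:=\sum_iD_i(0,\phi_{i,k}),\qquad q_k:=d_k+\frac{\|e_k\|^2+\|w_k\|^2}{\alpha N},$$
$$V_k:=H_k+\frac{\|x_k\|^2-\|z_k\|^2}{2\alpha}+\frac4\alpha\|w_k\|^2.$$
Terms like $H_k$ are familiar from dual analyses of incremental methods [13].

**Lemma 3.3 (Approximate Descent).** *If $64/(\mu N)\le\alpha\le1/(4L)$, then for every order,*
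$$\frac{H_k}2+\frac{\|x_k\|^2}{2\alpha}\le V_k\le2H_k+4Nq_k,\tag{5}$$
$$V_{k+1}\le V_k-\frac{q_k}4+\frac{12\|e_k\|^2}{\alpha N}.\tag{6}$$

*Proof.* By (1), $\|\bar\phi_k\|^2\le2H_k/(\mu N)\le\alpha H_k/32$. Together with $z_k=w_k+\bar\phi_k$ and $x_k=e_k+\bar\phi_k$, this gives (5).

The definition of $D_i$ gives $H_{k+1}-H_k=\langle v_k,x_k\rangle-d_k$. By (4), the sum of the first two terms of $V_k$ therefore changes by
$$-d_k+\alpha N\|\bar y_k\|^2+\alpha\langle\bar y_k,v_k\rangle+\frac\alpha2\|v_k\|^2\ \le\ -\frac{d_k}2+\frac{3(\|w_k\|^2+\|e_k\|^2)}{\alpha N}.$$
Here we used Young's inequality and $\alpha\|v_k\|^2\le d_k/2$.

Next, $w_{k+1}=(1-\frac1N)w_k+\frac1N(e_k-\Delta_k)$. Convexity and (1) yield
$$\|w_{k+1}\|^2-\|w_k\|^2\le\frac1N\Big(-\|w_k\|^2+2\|e_k\|^2+\frac{4d_k}\mu\Big).$$
Multiplying by $4/\alpha$ and adding the previous bound proves (6). ∎

### 3.3 Bounding the Error Term

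Keep the step-size condition of Lemma 3.3, and fix an $\ell$-mixing window. Let $X_{m,j}$ be the iterate at the start of block $j$ of round $m$. Put $\bar X_m:=\frac1n\sum_jX_{m,j}$ and $u_m(j):=X_{m,j}-\bar X_m$, with $U_m$ as in Definition 3.1. Set
$$Q_m:=\sum_{k\in\text{round }m}q_k,\qquad R_m:=\sum_j\ \sum_{k\in\text{block }(m,j)}\|x_k-X_{m,j}\|^2.$$
Write $Q,R,U$ for the sums of $Q_m,R_m,U_m$ over $m$.

The iterate at the marked sample of component $i$ in round $m$ can be written as
$$p_{i,m}=\bar X_m+u_m(j_m(i))+r_{i,m},\qquad\sum_i\|r_{i,m}\|^2\le R_m.\tag{7}$$
By (2),
$$\sum_i\|p_{i,m}-\bar X_m\|^2\le8U_m+2R_m.\tag{8}$$

Let $\psi_i,\psi_i'$ be any two values taken by table point $i$ during rounds $m$ and $m+1$, or during round $M$ if $m=M$. At most $2\ell$ updates separate them. With $Q_{M+1}:=0$, (1) and Cauchy–Schwarz give
$$\mu\sum_i\|\psi_i-\psi_i'\|^2+\frac1L\sum_i\|\nabla f_i(\psi_i)-\nabla f_i(\psi_i')\|^2\le8\ell(Q_m+Q_{m+1}).\tag{9}$$

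**Lemma 3.4 (Error Bound).** *In an $\ell$-mixing window,*
$$R\lesssim\frac{\ell^4\kappa^{2/3}Q}L,\qquad U\lesssim\frac{\ell^4Q}\mu,\qquad\sum_k\|e_k\|^2\lesssim\frac{\ell^5Q}\mu.$$

*Proof.* We have
$$\|x_{k+1}-x_k\|^2\le2\alpha^2\|v_k\|^2+\frac{2\|w_k-e_k\|^2}{N^2}\le\frac{q_k}L.$$
Blocks have at most $\ell^2M$ steps, so $R\le\ell^4M^2Q/L$. This is the first bound, and it implies $R\lesssim\ell^4Q/\mu$.

Apply (3) with $a=\bar X_{m+1}-\bar X_m$. By (7),
$$U_m+U_{m+1}\lesssim\sum_i\|p_{i,m+1}-p_{i,m}\|^2+R_m+R_{m+1}.$$
Summing over $m$ and using (9) gives the second bound.

Finally, $\sum_{k\in\text{round }m}\|x_k-\bar X_m\|^2\le2R_m+2\ell U_m$. For each of the at most $\ell N$ steps of that round, (8) and (9) give
$$N\|\bar\phi_k-\bar X_m\|^2\le\sum_i\|\phi_{i,k}-\bar X_m\|^2\lesssim\frac{\ell(Q_m+Q_{m+1})}\mu+U_m+R_m.$$
Summing these estimates gives the third bound. ∎

### 3.4 Step 3: Contraction over a Window

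The next lemma is the source of the exponent $2/3$. The stored gradients change little between rounds, while (2) makes the fluctuations of different rounds nearly orthogonal. Summation by parts exploits both facts.

**Lemma 3.5 (Table Energy).** *Let step $s_m$ minimize $q_k$ over round $m$. Then*
$$\mathcal H:=\sum_mH_{s_m}\lesssim\ell^4\kappa^{2/3}Q.$$

*Proof.* A round has at least $N$ steps, so $Nq_{s_m}\le Q_m$. Stack the vectors $\nabla f_i(\phi_{i,s_m})$, $u_m(j_m(i))$ and $r_{i,m}$ over $i$ to form $\mathbf y_m$, $\mathbf u_m$ and $\mathbf r_m$. By (1), $\|\mathbf y_m\|^2\le2LH_{s_m}$.

The identity $D_i(0,\phi)=D_i(p,\phi)-f_i(p)+\langle\nabla f_i(\phi),p\rangle$ and (7) give
$$H_{s_m}=\underbrace{\sum_iD_i(p_{i,m},\phi_{i,s_m})}_{(a)}+\underbrace{N\langle\bar y_{s_m},\bar X_m\rangle-\sum_if_i(p_{i,m})}_{(b)}+\underbrace{\langle\mathbf y_m,\mathbf r_m\rangle}_{(c)}+\underbrace{\langle\mathbf y_m,\mathbf u_m\rangle}_{(d)}.$$
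We sum each term over $m$.

(a) Since $D_i(p,\phi)\le\langle\nabla f_i(p)-\nabla f_i(\phi),p-\phi\rangle$, (9) bounds the sum by $C\ell\sqrt\kappa\,Q$.

(b) We have $f_i(p)\ge\frac\mu4\|\bar X_m\|^2-\frac\mu2\|p-\bar X_m\|^2$. Hence this term is at most
$$\frac N\mu\|\bar y_{s_m}\|^2+\frac\mu2\sum_i\|p_{i,m}-\bar X_m\|^2.$$
The first summand is at most $2q_{s_m}/(\alpha\mu)\le Q_m$. By (8) and Lemma 3.4, the sum is at most $C\ell^4Q$.

(c) By Cauchy–Schwarz, the sum is at most $\sqrt{2L\mathcal HR}$.

(d) The partial sums $\mathbf S_m:=\mathbf u_1+\dots+\mathbf u_m$ satisfy $\|\mathbf S_m\|\le2\sqrt U$, by (2). By (9),
$$T:=\sum_{m<M}\|\mathbf y_{m+1}-\mathbf y_m\|\lesssim\sqrt{M\ell LQ}.$$
Also $\|\mathbf y_M\|\le\min_m\|\mathbf y_m\|+T\le\sqrt{2L\mathcal H/M}+T$. Therefore
$$\sum_m\langle\mathbf y_m,\mathbf u_m\rangle=\langle\mathbf y_M,\mathbf S_M\rangle-\sum_{m<M}\langle\mathbf y_{m+1}-\mathbf y_m,\mathbf S_m\rangle\lesssim\sqrt{\frac{L\mathcal HU}M}+\sqrt{M\ell LQU}.$$

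Collect the four bounds, absorb the factors $\sqrt{\mathcal H}$ by Young's inequality, and apply Lemma 3.4:
$$\mathcal H\lesssim\ell^4\Big(\kappa^{2/3}+\frac\kappa M+\sqrt{M\kappa}\Big)Q\lesssim\ell^4\kappa^{2/3}Q.\qquad∎$$

We now assemble the pieces. Suppose that
$$\frac{C_0\ell^5}{\mu N}\le\alpha\le\frac1{4L},\tag{10}$$
with $C_0$ a large absolute constant. By Lemma 3.4, the error terms in (6) add up to at most $Q/8$ over a window. Hence
$$V_{\rm end}\le V_{\rm start}-Q/8,$$
and $V_t\le V_s+Q/8$ whenever $s\le t$ lie between the start and the end of the window. Averaging the latter inequality over $s=s_m$, and using (5) and Lemma 3.5, we get
$$V_{\rm end}\le\frac{2\mathcal H+4Q}M+\frac Q8\lesssim\ell^4\kappa^{1/3}Q.$$

Thus each window multiplies $V$ by at most $1-c/(\ell^4\kappa^{1/3})$. A window has at most $\ell NM$ steps, and inside it $V_k\le2V_{\rm start}$, because $Q\le8V_{\rm start}$. Finally, $\|x_k\|^2\le2\alpha V_k$, and $z_0=x_0$ gives $V_0\le2LNB^2+4B^2/\alpha$. We have proved the following.

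**Theorem 3.6 (SAGA, Uniform Rate).** *Suppose that the order is $\ell$-mixing up to $K$ and that (10) holds. Then on every problem, SAGA satisfies*
$$\|x_k-x^*\|^2\le CNB^2\exp\Big(-\frac{ck}{\ell^5N\kappa^{2/3}}\Big),\qquad0\le k\le K.$$
*In particular, under I.I.D. sampling with $\ell=C\log(NK/\delta)$ and (10), this holds for all problems simultaneously with probability at least $1-\delta$.*

For later use, we record that the same argument gives
$$\max_{k\le K}V_k\le2V_0,\qquad\sum_{k\le K}q_k\le8V_0,\qquad\sum_{k\le K}\|e_k\|^2\lesssim\frac{\ell^5V_0}\mu.\tag{11}$$

**Main Takeaways.** Up to logarithms, which we have not optimized, the uniform rate of [4] improves by a factor $\kappa^{1/3}$. Unlike [4], we use strong convexity of each component. Condition (10) also asks for a step-size that is *large* enough. Section 5 shows that some such condition is needed.

## 4 Extension to Deterministic Orders

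Mixing orders with constant $\ell$ come from expander graphs. We use a theorem of Hall, Puder and Sawin [14, Corollary 1.3], which builds on [15].

*For every $n$, a finite connected bipartite graph has an $n$-sheeted covering whose new eigenvalues lie in $[-\varrho,\varrho]$, where $\varrho$ is the spectral radius of its universal cover.*

The new eigenvalues are those of the adjacency operator on functions that sum to zero on every fibre. For the complete bipartite graph $K_{h,M}$, one has $\varrho=\sqrt{h-1}+\sqrt{M-1}$.

**Theorem 4.1 (SAGA, Deterministic Order).** *If $N\ge C\kappa$, there are $M=\lceil2\kappa^{1/3}\rceil$ permutations of $[N]$, depending only on $N$ and $M$, with the following property. When SAGA cycles through them with $\alpha=1/(4L)$, then on every problem*
$$\|x_k-x^*\|^2\le CNB^2\exp\Big(-\frac{ck}{N\kappa^{2/3}}\Big)\qquad\text{for all }k\ge0.$$

*Proof.* Let $h=20M$ and $n=\lfloor N/h\rfloor$, so that $N/(2n)\le h\le N/n$ and $\varrho^2\le3h/2$. Take an $n$-sheeted covering of $K_{h,M}$ as above. Identify its $nh$ left vertices with components $1,\dots,nh$, and its right vertices with pairs $(m,j)$. For each $m$, component $i$ has exactly one neighbor $(m,j_m(i))$. For zero-sum $u_m$, the eigenvalue bound reads
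$$\sum_{i\le nh}\Big|\sum_mu_m(j_m(i))\Big|^2\le\frac{3h}2\sum_m\|u_m\|^2.\tag{12}$$

Each label occurs $h$ times in each round, so the terms linear in $a$ cancel when (3) is summed over $i\le nh$. By the parallelogram law and (12), that sum is at least
$$\Big(2h-\frac{3h}2\Big)\big(\|u_m\|^2+\|u_{m+1}\|^2\big)\ge\frac14(U_m+U_{m+1}).$$

Fewer than $h$ components remain. Let them copy the labels of distinct components among the first $nh$. This preserves (3) and at most doubles (12), so (2) holds.

The $m$-th permutation lists the components in increasing order of $j_m(i)$. Its blocks have at most $2h$ steps. Each period is therefore a $40$-mixing window, and Theorem 3.6 applies. ∎

**Main Takeaways.** A suitable order makes SAGA polynomially faster than constant-step GD in the worst case, with no randomness and no added momentum.

## 5 Matching Lower Bounds

We now draw the order first and choose the problem afterwards.

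**Theorem 5.1 (Limits of Uniform Guarantees).** *Let $\log^{10}N\le\kappa\le N^{1/3}$, and fix any $\alpha>0$. As $N\to\infty$, with probability $1-o(1)$ uniformly in $\kappa$ and $\alpha$, an I.I.D. uniform order has both of the following properties.*

1. *On some one-dimensional problem with $B=1$, SAG has $|x_k-x^*|\ge1/2$ for some $k\in[cN\kappa,\,N^2]$.*
2. *On some problem with $B=1$, SAGA has $\|x_k-x^*\|\ge c/\log N$ for some $k\in[N\kappa^{2/3}/\log^5N,\,N^2]$.*

*Proof.* Let $c_1=10^{-6}$, and let $C_1$ be a large absolute constant. The following cases cover all step-sizes for both methods.

*Small steps: $\alpha LN\le C_1$.* Take $f_i=\mu x^2/2$ and $x_0=1$. While the iterates remain in $[0,2]$, either method moves by at most $6\alpha\mu$ per step. So $x_k\ge1/2$ for all $k\le N\kappa/(12C_1)$.

*Very large steps: $\alpha L\ge8$ for SAGA, or $\alpha L\ge8N$ for SAG.* Take $f_i=Lx^2/2$ and $x_0=1$. Suppose $|x_l|$ has at least tripled at every step so far. The nonzero table points are distinct earlier iterates, so $\sum_i|\phi_{i,k}|\le|x_k|/2$. The next step then has length at least $4|x_k|$, and the tripling continues.

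*SAGA with $\alpha LN\ge C_1$ and $\alpha\mu N\le c_1$.* Appendix A.1 constructs a problem on which the iterates grow geometrically.

*SAG with $\alpha LN\ge C_1$ and $\alpha L\le8N$.* Appendix A.2 does the same.

*SAGA with $\alpha\mu N\ge c_1$ and $\alpha L\le8$.* Appendix B constructs a quadratic problem on which convergence is as slow as claimed. ∎

**Main Takeaways.** Suppose a uniform guarantee keeps $\|x_k-x^*\|\le B/N$ for all $K\le k\le N^2$. Then $K=\Omega(N\kappa)$ for SAG, matching [4], and $K=\tilde\Omega(N\kappa^{2/3})$ for SAGA, matching Theorem 3.6.

The proof also shows that SAGA has two separate ranges of uniformly safe step-sizes. Up to constants and logarithms, it is safe below $1/(LN)$, unstable between $1/(LN)$ and $1/(\mu N)$, and safe again from $1/(\mu N)$ to $1/L$.

## 6 Conclusion and Future Work

SAG and SAGA have the same rate on a problem fixed in advance, but different rates once the seed is fixed first. SAGA keeps part of its advantage over GD, and an expander order secures that part deterministically.

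Our lower bounds concern I.I.D. orders and the zero initial table of [4]. They leave open whether a specially designed order could take SAGA from $\kappa^{2/3}$ toward $\sqrt\kappa$, or take IAG below $\kappa$.

## Appendix A: One-Dimensional Instabilities

Both constructions cut the first $N^2$ steps into equal *stages* $m=0,1,\dots$, discarding an incomplete last stage. Let $X_m:=(-100)^m$ and $r(x):=\min\{1,\max\{0,4x-1\}\}$. Given sets $S_m\subseteq[N]$ and weights $\lambda,\beta_m>0$, take $x_0=1$ and
$$f_i'(x):=\lambda x+\sum_{m:\,i\in S_m}\beta_mX_m\,r(x/X_m).$$
We call the $m$-th summand *ramp $m$*. The ramps increase on disjoint intervals, so $f_i$ is $\lambda$-strongly convex and $(\lambda+4\max_m\beta_m)$-smooth. All minimizers are $0$, so $B=1$.

In each case we prove by induction that stage $m$ starts within $|X_m|/8$ of $X_m$, and that its iterates satisfy $|x_k|\le200|X_m|$. Ramps $m+2$ and higher vanish in this range. The last stage then ends at some $k\in[N^2/2,N^2]$ with $|x_k|\ge1$, as required.

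### A.1 SAGA with $\alpha LN\ge C_1$ and $\alpha\mu N\le c_1$

Stages have $800N$ steps. Let $S_m$ contain the components that are sampled in the first $N$ steps of stage $m$, and at no other step of stages $m-1$ and $m$.

Each component belongs to $S_m$ with probability bounded below by a constant. By the bounded differences inequality, $|S_m|\ge cN$ for all $m$ with probability $1-o(1)$. Set $\lambda=\mu$ and $\beta_m=1/(8\alpha|S_m|)$. The components are $L$-smooth if $C_1$ is large.

Let stage $m$ start at step $t$, and put
$$\pi_k:=\frac1{|S_m|}\sum_{i\in S_m}r(\phi_{i,k}/X_m)\in[0,1].$$
No component of $S_m$ was sampled in stage $m-1$, so $\pi_t=0$. Likewise, ramp $m+1$ contributes nothing to the table during stage $m$.

As long as the earlier iterates obey the claimed bounds, the linear term and the earlier ramps give
$$\Big|\alpha N\bar y_k-\frac{\pi_kX_m}8\Big|\le\Big(200c_1+\frac1{792}\Big)|X_m|\le\frac{|X_m|}{500}.$$
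By (4), $x_k=x_t-\alpha N(\bar y_k-\bar y_t)-\alpha\sum_{l=t}^{k-1}\bar y_l$. Hence
$$\Big|x_k-x_t+\frac{X_m}8\Big[\pi_k+\frac1N\sum_{l=t}^{k-1}\pi_l\Big]\Big|\le\Big(2+\frac{k-t}N\Big)\frac{|X_m|}{500}.$$

This propagates the bound $|x_k|\le200|X_m|$ through the stage. During the first $N$ steps it gives $|x_k-X_m|\le|X_m|/2$, so $\pi_k=1$ from step $t+N$ to the end of the stage. At the end, the square bracket lies in $[800,801]$. The iterate is then within $3|X_m|$ of $X_{m+1}$, which completes the induction. ∎

### A.2 SAG with $\alpha LN\ge C_1$ and $\alpha L\le8N$

Stages have $P:=\lfloor\min\{c_2N,\sqrt{N/(\alpha\mu)}\}\rfloor$ steps, with a small constant $c_2$ chosen below. Since $N/(\alpha\mu)\ge\kappa/8$, we have $P\ge\log^2N$ for large $N$. Put
$$\omega=\frac\pi{2P},\quad\theta=2\tan\frac\omega2\le\frac2P,\quad h=\Big\lfloor\frac P{10^4}\Big\rfloor,\quad\lambda=\frac N\alpha(2-2\cos\omega),\quad\beta_m=\frac{100\lambda}{\theta h}.$$
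Let $S_m$ contain the components sampled in the first $h$ steps of stage $m$.

We have $\beta_m\lesssim\lambda$ and $\mu\le\lambda\lesssim\max\{\mu,1/(c_2^2\alpha N)\}$. So the problem is admissible once $C_1$ and $N$ are large.

With $x_{-1}:=x_0$, SAG obeys $x_{k+1}-2x_k+x_{k-1}=-\alpha v_k/N$. Define
$$F_k:=\frac{v_k}\lambda-x_k,\qquad\zeta_k:=\frac{e^{\mathrm i\omega}x_k-x_{k-1}}{\mathrm i\sin\omega}.$$
Then
$$\operatorname{Re}\zeta_k=x_k,\qquad\zeta_{k+1}=e^{\mathrm i\omega}(\zeta_k+\mathrm i\theta F_k),\qquad\zeta_0=1+\mathrm i\theta/2.\tag{13}$$
We strengthen the induction hypothesis to $|\zeta_{mP}-X_m|\le|X_m|/8$. In stage $m$, write
$$F_k=\frac{100X_m}{\theta h}\,r(x_k/X_m)\,\mathbf 1\{k<mP+h\}+\varepsilon_k.$$

As long as the iterates obey the claimed bounds, $|\varepsilon_k|\le A|X_m|$ for an absolute constant $A$. Call step $k$ *isolated* if $i_k$ is sampled at no other step of stages $m-g,\dots,m+1$, where $g$ is a fixed integer. At an isolated step, $\varepsilon_k$ involves only ramps and table points from before stage $m-g$. Enlarging $A$ if necessary, independently of $g$, we get $|\varepsilon_k|\le A100^{-g}|X_m|$. Fix $g$ with $A100^{-g}\le1/32$.

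Within these $g+2$ stages, each step repeats an earlier index with conditional probability at most $(g+2)c_2$. The number of non-isolated steps is at most twice the number of repeats. For small $c_2$, a Chernoff bound shows that every stage has at most $P/(32A)$ non-isolated steps, except with probability $N^2e^{-cP}=o(1)$. On this event, $\theta\sum_k|\varepsilon_k|\le|X_m|/8$ over the stage.

Now (13) gives $|\zeta_k|\le102|X_m|$, which propagates the bound on the iterates. During the first $h$ steps, taking real parts gives
$$|x_k-X_m|\le\big(\tfrac14+101h\omega\big)|X_m|\le|X_m|/2,$$
so $r(x_k/X_m)=1$ there. Finally, $\mathrm ie^{\mathrm i(P-s)\omega}=-e^{-\mathrm is\omega}$ for $0\le s<h$, and therefore
$$|\zeta_{(m+1)P}+100X_m|\le\big(\tfrac98+100h\omega+\tfrac18\big)|X_m|\le|X_{m+1}|/8.\qquad∎$$

## Appendix B: Slow Quadratics for SAGA

Assume $\alpha\mu N\ge c_1$ and $\alpha L\le8$. Let $\ell=\lceil C\log N\rceil$ with $C$ large. Replace $L$ by $L/32$ and $\mu$ by $C_0\ell^5\mu/c_1$. This shrinks the class of problems and makes (10) hold. From now on, $L,\mu,\kappa$ denote the new values, so $\ell^5\lesssim\kappa\le N^{1/3}$.

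### B.1 The Construction

Give each component an independent Poisson process of rate $\frac12\log2$ on $\mathbb R$. The merged positive points $t_0<t_1<\cdots$ define an I.I.D. order. Put
$$\sigma:=\frac1{\ell\kappa^{1/3}},\qquad a_r:=\frac L{4\pi}\int_{-\sigma}^\sigma\cos(r\omega)\,d\omega,\qquad\Lambda:=\frac{a_0}\mu=\frac{\kappa^{2/3}}{2\pi\ell},\qquad J:=\lfloor c_3\Lambda\rfloor,$$
where $c_3$ is a small constant. Note that $J/\ell\to\infty$.

We use coordinates $j=0,\dots,J+1$, with standard basis $\mathbf b_j$. The Toeplitz matrix $T=(a_{j-j'})$ has symbol $\frac L2\mathbf 1_{[-\sigma,\sigma]}$, so $0\preceq T\preceq\frac L2I$. Moreover,
$$|a_r|\le a_0,\qquad|a_{r+1}-a_r|\le a_0\min\{\sigma,(|r|+1)\sigma^2\},\qquad a_0\sigma^2\ell^3\le\mu.\tag{14}$$

Let $s_{ij}=1$ if component $i$ has a point in $(j-2,j)$, and $s_{ij}=-1$ otherwise. Each sign is fair, and different components have independent signs. With $S_i:=\operatorname{diag}(s_{ij})_j$, define
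$$f_i(x):=\tfrac12(x-x_i^*)^\top(\mu I+S_iTS_i)(x-x_i^*),\qquad x_i^*:=S_i\mathbf b_0,\qquad x_0:=0.$$

The vectors $\nabla f_i(0)=-S_i(\mu I+T)\mathbf b_0$ are independent and centered, with norm at most $L$. Hence $\mathbb E\|x^*\|^2\le\kappa^2/N\le N^{-1/3}$. Also, since $H_0=Nf(x^*)$,
$$V_0\le Nf(0)+4/\alpha\le2a_0N.$$

Let $\mathcal A$ be the event that all of the following hold:

- The order is $\ell$-mixing up to $N^2$, and $\|x^*\|\le N^{-1/8}$.
- Within $[0,J]$, every interval of length $\ell$ contains a point of every component, and every interval of length $\ell/N$ contains some point.
- Each interval $[j,j+1]\subseteq[0,J]$ contains between $N/4$ and $N/2$ points.

By Lemma 3.2, Markov's inequality and Poisson tail bounds, $\mathbb P(\mathcal A)\to1$. On $\mathcal A$, we have $B=1$, and (11) applies.

Let $\phi_i(t)$ be table point $i$ after all steps with $t_k\le t$. Put
$$\rho(t):=\sum_iS_i\phi_i(t),\qquad\eta(t):=\sum_i\nabla f_i(\phi_i(t)),$$
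so that $\rho(0)=N\mathbf b_0$ and $\eta(0)=0$. We will show that the initial mass of $\rho$ travels along the coordinates without dying out. Call a pair $(j,t)$ *near* if $t\in(j-2,j+\ell)$, and *far* otherwise.

### B.2 Far Coordinates Are Small

**Claim B.1.** *For every far pair with $0\le t\le J$, we have $\mathbb E[\mathbf 1_{\mathcal A}\,\rho_j(t)^2]\lesssim\ell^7\Lambda N$.*

*Proof.* The interval $I:=(\max\{0,t-\ell\},t]$ is disjoint from $(j-2,j)$. For $t_k\in I$, let $\varepsilon_k=s_{i_kj}$ if $t_k$ is the last point of component $i_k$ in $I$, and let $\varepsilon_k=0$ otherwise. On $\mathcal A$,
$$\rho_j(t)=\sum_{t_k\in I}\varepsilon_k\,x_k(j).$$
Indeed, a component can miss $I$ only if $t<\ell$. In that case $j\ge2$, and its initial table point has zero $j$-th coordinate.

Write $x_k=e_k+(\bar\phi_k-x^*)+x^*$. By (1), (5) and (11), on $\mathcal A$ we have
$$\sum_{t_k\in I}\|x_k\|^2\le Z:=C\ell^5\Lambda N.$$
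Let $\tilde x_k=x_k(j)$ while the running sum, including step $k$, is at most $Z$, and let $\tilde x_k=0$ afterwards. Then $\sum_k\tilde x_k^2\le Z$ always, and the truncation is inactive on $\mathcal A$.

Cut the line into cells at the integers and at the endpoints of $I$. Let $\mathcal F_k$ be generated by $i_0,\dots,i_{k-1}$ and the number of points of each component in each cell. These counts determine the problem, so $\tilde x_k$ is $\mathcal F_k$-measurable and $\varepsilon_k$ is $\mathcal F_{k+1}$-measurable. Given the counts, the indices in each cell are arranged uniformly at random. Consequently,
$$\bar\varepsilon_k:=\mathbb E[\varepsilon_k\mid\mathcal F_k]=\frac1{n_k}\sum_{i\in G_k}s_{ij}.$$
Here $n_k$ counts the steps left in the current cell, including step $k$. The set $G_k$ contains the components whose only remaining point in $I$ lies in this cell, so $|G_k|\le n_k$.

The list of pairs $(n_k,G_k)$ depends only on the points in $I$. It is therefore independent of the signs $(s_{ij})_i$. Since $I$ consists of at most $\ell+1$ cells,
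$$\mathbb E\sum_k\bar\varepsilon_k^2\le\mathbb E\sum_k\frac1{n_k}\lesssim\ell\log N\le\ell^2.$$
Orthogonality of martingale differences and Cauchy–Schwarz now give
$$\mathbb E\Big(\sum_k\varepsilon_k\tilde x_k\Big)^2\le2\,\mathbb E\Big(\sum_k(\varepsilon_k-\bar\varepsilon_k)\tilde x_k\Big)^2+2Z\,\mathbb E\sum_k\bar\varepsilon_k^2\lesssim\ell^2Z.\qquad∎$$

### B.3 An Almost Conserved Quantity

Let $\xi(t)$, for $t\in[0,J]$, be the piecewise linear curve with $\xi(j-1)=\mathbf b_j$. Put $g(t):=T\xi(t)$. The signs were chosen so that $S_{i_k}\xi(t_k)=\xi(t_k)$ at every step.

At time $t_k$, $\rho$ jumps by $S_{i_k}\Delta_k$, and $\eta$ jumps by $v_k=(\mu I+S_{i_k}TS_{i_k})\Delta_k$. Thus
$$\langle g(t_k),S_{i_k}\Delta_k\rangle=\langle\xi(t_k),v_k-\mu\Delta_k\rangle.$$
Integration by parts gives the exact identity
$$\langle g(t),\rho(t)\rangle=a_1N+\langle\xi(t),\eta(t)\rangle-\int_0^t\langle\xi',\eta\rangle-\mu\sum_{t_k\le t}\langle\xi(t_k),\Delta_k\rangle+\int_0^t\langle g',\rho\rangle.\tag{15}$$
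We average (15) over $t\in[J-1,J]$ and estimate its terms on $\mathcal A$. Put $\Theta:=\sqrt{\mu NJV_0}\le\sqrt{2c_3}\,a_0N$.

*The sum.* By (1), (11) and Cauchy–Schwarz, $\mu\sum_{t_k\le J}\|\Delta_k\|\lesssim\Theta$.

*The terms in $\eta$.* The function $\eta$ holds each value $N\bar y_k$ for a time at most $\ell/N$, and $\|N\bar y_k\|^2\le2Nq_k/\alpha$. By (10) and (11),
$$\int_0^J\|\eta\|^2\lesssim\frac{\ell V_0}\alpha\le\mu NV_0.$$
Hence $\int_0^J\|\eta\|\lesssim\Theta$, which bounds both averaged terms.

*Far pairs.* By (14), $|g_j|\le a_0$ and $|g_j'|\le a_0\sigma$. By Claim B.1, the far pairs on the two sides of (15) contribute, in expected absolute value, at most
$$Ca_0(J+J^2\sigma)\sqrt{\ell^7\Lambda N}\lesssim a_0\ell^{7/2}\kappa^{4/3}\sqrt N=o(a_0N).$$

*Near pairs in the last integral.* Here $|g_j'(t)|\lesssim a_0\ell\sigma^2$, and
$$|\rho_j(t)|\le\big|\rho_j(\max\{0,j-2\})\big|+\sum_{t_k\in(j-2,\,j+\ell)\cap[0,J]}\|\Delta_k\|.$$
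Each $j$ is near for a time at most $\ell+2$, and each step appears for at most $\ell+3$ values of $j$. By (14), the total is at most
$$Ca_0\ell^2\sigma^2\Big(N+\sum_{j\ge2}|\rho_j(j-2)|\Big)+C\mu\sum_{t_k\le J}\|\Delta_k\|.$$
The first term has expectation $o(a_0N)$, by Claim B.1 and $\ell^2\sigma^2=\kappa^{-2/3}\to0$. The second is $O(\Theta)$.

Now $a_1=(1-o(1))a_0$. Choose $c_3$ small and apply Markov's inequality to the $o(a_0N)$ terms. With probability $1-o(1)$, some $t\in[J-1,J]$ then satisfies
$$\sum_{j:\ (j,t)\text{ near}}g_j(t)\rho_j(t)\ge\frac{a_0N}2.$$
This sum has at most $\ell+3$ terms, so $|\rho_j(t)|\ge N/(2\ell+6)$ for some $j$. Hence $\|\phi_i(t)\|\ge1/(2\ell+6)$ for some $i$.

On $\mathcal A$, this table point is an iterate $x_k$ with $J-1-\ell\le t_k\le J$. Thus $k\asymp NJ$ and $\|x_k-x^*\|\ge c/\log N$. In terms of the original condition number, $NJ\asymp N\kappa^{2/3}/\ell^{13/3}$. For large $N$, this places $k$ in the range stated in Theorem 5.1. ∎
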